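\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sig}{\sigma}

\title{The Bayes-Error Proxy Is Half a Distribution Function:\\
A Short Proof of the Temperature Bijection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Bayes error of a binary task is often estimated by averaging $\min\{p,1-p\}$ over
predicted probabilities $p$. Khandale [1] showed that, under temperature scaling, this
proxy is a continuous, strictly increasing bijection from $(0,\infty)$ onto
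$(0,\tfrac12)$. That proof integrates a pointwise inequality and then applies dominated
convergence three times. We obtain the theorem, under the same hypothesis, from one
observation: twice the proxy is the \emph{distribution function} of $M/|L|$, where $M$ is
the classifier's margin and $L$ is an independent logistic variable. This ratio is positive
and finite, has no atoms, and gives mass to every interval of temperatures, which is what
the theorem asserts. No limit is taken under an expectation. The same observation
identifies the inverse bijection as a quantile function, and it recovers the Gaussian
closed form of [1] with an exact expression for the margin error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Some of a classifier's mistakes are forced by the task, and the Bayes error measures how
many. For two classes with posterior $\eta(x)=\Prob(Y=1\mid X=x)$, it equals
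$\E[\min\{\eta(X),1-\eta(X)\}]$. Ishida et al.\ [2] estimate it by putting soft labels in
place of $\eta$. When those labels differ from the posterior the result is only a proxy,
and Ushio et al.\ [3] showed that calibrating them need not close the gap.

Khandale [1] determined how far temperature scaling [4] can move this proxy. Changing the
temperature $T$ alters no decision of the classifier, yet the proxy $\beta(T)$ passes
exactly once through every value in $(0,\tfrac12)$. The theorem has four parts: strict
monotonicity, continuity, the limit at $0$, and the limit at $\infty$. The proof in [1] is
already short, and we know of no simpler one in the literature. It rewrites the integrand
in terms of the margin, checks each of the four properties for that integrand, and carries
each through the expectation, the last three by dominated convergence.

Up to a factor of two, these four properties describe a distribution function. It is
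therefore natural to ask which random variable it belongs to. Once that variable is named,
the two limits are automatic, and continuity and strict monotonicity are two cases of a
single formula.

\paragraph{Contributions.} The bijection theorem is due to [1]; we supply a simpler proof.
\begin{itemize}\itemsep1pt
\item \textbf{A ratio representation} (Lemma~\ref{lem:ratio}):
$2\beta(T)=\Prob(M/|L|\le T)$ for every binary classifier.
\item \textbf{A short proof of the bijection} (Theorem~\ref{thm:bij},
Corollary~\ref{cor:bij}) at full strength, which also identifies the inverse map.
\item \textbf{The Gaussian closed form} (Theorem~\ref{thm:closed}) from the same
representation, with the error bound of [1] refined to an equality
(Proposition~\ref{prop:err}).
\end{itemize}
No result of [1] is assumed.

\section{Setup}
\label{sec:setup}
A classifier assigns a real logit $\ell(X)$ to a random input $X$, and its \emph{margin} is
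$M=|\ell(X)|$. With $\sig(u)=1/(1+e^{-u})$, the probability and the proxy at temperature
$T>0$ are
\begin{equation}
p_T(x)=\sig\big(\ell(x)/T\big),\qquad
\beta(T)=\E\big[\min\{p_T(X),\,1-p_T(X)\}\big].
\label{eq:beta}
\end{equation}
Class $1$ is predicted when $p_T(x)\ge\tfrac12$. This is the condition $\ell(x)\ge0$, in
which $T$ does not appear.

Let $L$ be a standard logistic variable independent of $X$, so that
$\Prob(L\le u)=\sig(u)$. All we need to know about $L$ is that its density,
$(e^{u/2}+e^{-u/2})^{-2}$, is even and everywhere positive. The standard normal
distribution function is denoted by $\Phi$.

We use two textbook facts [5, Sections 1.2 and 2.1].
\begin{itemize}\itemsep1pt
\item[(I)] If $U$ and $V$ are independent and $B$ is a Borel set, then
$\Prob((U,V)\in B)$ is the average of $\Prob((u,V)\in B)$ over the law of $U$.
\item[(D)] The distribution function $F(t)=\Prob(W\le t)$ of a real random variable $W$
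satisfies $F(t+)=F(t)$, $F(t)-F(t-)=\Prob(W=t)$, and $F(\infty)=1$. This is countable
additivity for the nested events $\{W\le t\}$.
\end{itemize}

\section{A ratio law for temperature-induced distortion}
\label{sec:theory}
We state the results here and prove them in Appendix~\ref{app:proofs}.

\begin{lemma}[Ratio representation]
\label{lem:ratio}
Let $\tau=M/|L|$, which is well defined and finite almost surely. For every $T>0$,
\begin{equation}
2\beta(T)=\Prob(\tau\le T).
\label{eq:ratio}
\end{equation}
\end{lemma}

One can picture noise $TL$ being added to the logit. Then $\tau$ is the temperature at
which the size of the noise catches up with the margin. Beyond that temperature the noise
reverses the decision if it points the opposite way, which it does half the time. The
useful feature of \eqref{eq:ratio} is that one random variable serves all temperatures.

\begin{theorem}[Monotone bijection; Theorem 1 of {[1]}]
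\label{thm:bij}
Suppose that $\Prob(M=0)=0$. Then $\beta$ is strictly increasing and continuous on
$(0,\infty)$. It tends to $0$ as $T\to0^+$ and to $\tfrac12$ as $T\to\infty$.
\end{theorem}

The statement in [1] also lists $\Prob(M>0)>0$, which follows from $\Prob(M=0)=0$. The
margin need not have moments or a density, so finite test sets are covered.

\begin{corollary}[The inverse is a quantile function]
\label{cor:bij}
If $\Prob(M=0)=0$, then $\beta$ maps $(0,\infty)$ bijectively onto $(0,\tfrac12)$, with
the same decisions and the same $0$--$1$ error at every temperature. The temperature that
produces a target $\beta^\star$ is the $2\beta^\star$-quantile of $\tau$.
\end{corollary}

The representation also shows why the hypothesis is needed. Inputs on the decision
boundary give $\tau$ an atom at zero, so in general $\beta(0+)=\tfrac12\Prob(M=0)$.

\begin{definition}[Gaussian logit model of {[1]}]
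\label{def:gauss}
For parameters $\mu,s>0$, the law of $\ell(X)$ is the equal mixture of
$\mathcal N(\mu,s^2)$ and $\mathcal N(-\mu,s^2)$. Thus $M$ has the law of $|G|$, where
$G\sim\mathcal N(\mu,s^2)$ is taken independent of $L$.
\end{definition}

\begin{theorem}[Gaussian closed form; Theorem 2 of {[1]}]
\label{thm:closed}
Let $\lambda>0$ and $\delta=\sup_u|\sig(u)-\Phi(\lambda u)|$. In the model of
Definition~\ref{def:gauss}, for every $T>0$,
\begin{equation}
\left|\,\beta(T)-\Phi\!\left(\frac{-\lambda\mu}{\sqrt{T^2+\lambda^2s^2}}\right)\right|
\;\le\;\delta+\Phi(-\mu/s).
\label{eq:closed}
\end{equation}
\end{theorem}

In [1] this is written as an approximation for $\lambda=\sqrt{\pi/8}$ and $\mu\gg s$,
where $\delta$ is numerically about $0.018$. The term $\Phi(-\mu/s)$ pays for replacing
$|G|$ by $G$, and the exact cost of that replacement is the probability of one event.

\begin{proposition}[Exact margin error]
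\label{prop:err}
In the model of Definition~\ref{def:gauss}, for every $T>0$,
\[
\E[\sig(-G/T)]-\beta(T)\;=\;\Prob(G<-T|L|)\;\le\;\Phi(-\mu/s).
\]
\end{proposition}

\section{Related work}
\label{sec:related}
The closest work is Khandale [1], to whom the bijection, the closed form, and the bound
$\Phi(-\mu/s)$ are due. The margin identity $\beta(T)=\E[\sig(-M/T)]$ of that paper rests
on the same symmetry as Lemma~\ref{lem:ratio}. Our additional step is to write the
integrand as the probability of an event and solve that event for $T$. Earlier,
Clart\'e et al.\ [6] appealed, without a detailed proof, to the monotonicity and limits of
average confidence on a validation set in order to define a unique calibrating
temperature. For a single input, monotonicity holds in the stronger sense of majorization;
see Dabah and Tirer [7] and Mattei and Loureiro [8], who trace it to the 1960s.

The ingredients of our argument are classical. The sigmoid is routinely represented by a
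latent logistic variable (e.g.\ Holmes and Held [9]), and temperature is read as the scale
of additive noise by, among others, Shang et al.\ [10]. Moreover,
$2\min\{\sig(z),1-\sig(z)\}$ is a two-sided $p$-value. At fixed $T$,
Lemma~\ref{lem:ratio} is thus an instance of the formula expressing an expected $p$-value
as the probability that an independent null statistic exceeds the observed one (Dempster
and Schatzoff [11]; Sackrowitz and Samuel-Cahn [12]). We have not seen these ideas used to
exhibit the proxy as a distribution function in $T$. The probit step in
Theorem~\ref{thm:closed} is standard (e.g.\ Crooks [13]), and we evaluate the resulting
Gaussian integral as [1] does.

\section{Discussion and conclusion}
\label{sec:discuss}
Each part of the bijection theorem is a plain property of the ratio $\tau$. The proxy is
continuous because $\tau$ has no atoms, and strictly increasing because $\tau$ misses no
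interval. It starts at $0$ because $\tau$ is positive, and it ends at $\tfrac12$ because
$\tau$ is finite. There are no pointwise limits to compute, no dominating function to
supply, and no limits to exchange with an expectation.

The original proof is elementary, so the saving is modest in lines and lies mainly in
replacing four verifications by one identification. Our argument does use (I), which is
Fubini's theorem for indicators. For readers who measure simplicity by prerequisites,
Appendix~\ref{app:direct} gives a variant of similar length that needs neither (I) nor
dominated convergence.

For practice, the representation says that a proxy-versus-temperature plot shows half the
distribution function of the classifier's margin divided by a fixed noise. Choosing a
temperature amounts to choosing the point at which to read that function.

\section*{References}
{\small
\begin{enumerate}\itemsep0pt
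\item[{[1]}] S.~P.~Khandale. The calibration channel determines the Bayes-error proxy: an
  exact law for temperature-induced distortion. \emph{arXiv:2607.18162}, 2026.
\item[{[2]}] T.~Ishida, I.~Yamane, N.~Charoenphakdee, G.~Niu, M.~Sugiyama. Is the
  performance of my deep network too good to be true? A direct approach to estimating the
  Bayes error in binary classification. \emph{ICLR}, 2023.
\item[{[3]}] R.~Ushio, T.~Ishida, M.~Sugiyama. Practical estimation of the optimal
  classification error with soft labels and calibration. \emph{arXiv:2505.20761}, 2025.
\item[{[4]}] C.~Guo, G.~Pleiss, Y.~Sun, K.~Q.~Weinberger. On calibration of modern neural
  networks. \emph{ICML}, 2017.
\item[{[5]}] R.~Durrett. \emph{Probability: Theory and Examples}, 5th edition. Cambridge
  University Press, 2019.
\item[{[6]}] L.~Clart\'e, B.~Loureiro, F.~Krzakala, L.~Zdeborov\'a. Expectation
  consistency for calibration of neural networks. \emph{arXiv:2303.02644}, 2023.
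\item[{[7]}] L.~Dabah, T.~Tirer. On temperature scaling and conformal prediction of deep
  classifiers. \emph{arXiv:2402.05806}, 2024.
\item[{[8]}] P.-A.~Mattei, B.~Loureiro. The well-tempered classifier: some elementary
  properties of temperature scaling. \emph{arXiv:2602.14862}, 2026.
\item[{[9]}] C.~C.~Holmes, L.~Held. Bayesian auxiliary variable models for binary and
  multinomial regression. \emph{Bayesian Analysis}, 1(1):145--168, 2006.
\item[{[10]}] L.~Shang et al. Improving training and inference of face recognition models
  via random temperature scaling. \emph{arXiv:2212.01015}, 2022.
\item[{[11]}] A.~P.~Dempster, M.~Schatzoff. Expected significance level as a sensitivity
  index for test statistics. \emph{Journal of the American Statistical Association},
  60:420--436, 1965.
\item[{[12]}] H.~Sackrowitz, E.~Samuel-Cahn. P-values as random variables; expected
  P-values. \emph{The American Statistician}, 53:326--331, 1999.
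\item[{[13]}] G.~E.~Crooks. Logistic approximation to the logistic-normal integral.
  Technical note 002v4, 2013. \url{http://threeplusone.com/logistic-normal}.
\end{enumerate}}

\appendix

\section{Proofs}
\label{app:proofs}

\paragraph{Proof of Lemma~\ref{lem:ratio}.}
Because $L$ has an even density, for every real $z$,
\[
\min\{\sig(z),1-\sig(z)\}=\min\{\Prob(L\ge-z),\Prob(L\ge z)\}=\tfrac12\Prob(|L|\ge|z|).
\]
Put $z=\ell(X)/T$ and average by (I) to get
$2\beta(T)=\Prob(|L|\ge M/T)=\Prob(\tau\le T)$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:bij}.}
For $0<a\le b<\infty$, the probability
\[
\Prob(a\le\tau\le b)=\Prob(M/b\le|L|\le M/a)
\]
is zero if $a=b$ and positive if $a<b$: this holds for each fixed value $M=m>0$, since
$|L|$ has a positive density, and hence on average by (I). So the distribution function
$2\beta$ of $\tau$ has no jumps and no flat intervals, and it runs from $0$ to $1$ by (D),
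since $0<\tau<\infty$ almost surely. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:bij}.}
By Theorem~\ref{thm:bij} and the intermediate value theorem, $\beta$ takes exactly the
values in $(0,\tfrac12)$, once each. By \eqref{eq:ratio}, the equation
$\beta(T)=\beta^\star$ reads $\Prob(\tau\le T)=2\beta^\star$. The decisions depend only on
the sign of $\ell$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:closed}.}
Proposition~\ref{prop:err}, proved next, puts $\beta(T)$ within $\Phi(-\mu/s)$ of
$\E[\sig(-G/T)]$, and the latter is within $\delta$ of $\E[\Phi(-\lambda G/T)]$. If $Z$ is
standard normal and independent of $G$, then by (I)
\[
\E[\Phi(-\lambda G/T)]=\Prob(TZ+\lambda G\le0)
=\Phi\!\left(\frac{-\lambda\mu}{\sqrt{T^2+\lambda^2s^2}}\right),
\]
because $TZ+\lambda G\sim\mathcal N(\lambda\mu,\,T^2+\lambda^2s^2)$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:err}.}
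Lemma~\ref{lem:ratio}, fact (I), and the symmetry of $L$ give
\[
\beta(T)=\tfrac12\Prob(|G|\le T|L|)=\Prob(|G|\le TL),\qquad
\E[\sig(-G/T)]=\Prob(G\le TL).
\]
The event $\{G\le TL\}$ contains $\{|G|\le TL\}$, and their difference is
$\{G\le TL,\ G<-TL\}$. Outside the null event $\{G=TL\}$, this is $\{G<-T|L|\}$, whose
probability is at most $\Prob(G<0)=\Phi(-\mu/s)$. \hfill$\square$

\section{A variant without auxiliary randomness}
\label{app:direct}
This argument is independent of Appendix~\ref{app:proofs}. It only takes expectations of
pointwise inequalities.

\paragraph{Second proof of Theorem~\ref{thm:bij}.}
Since $1-2\min\{p,1-p\}=|2p-1|$ and $2\sig(u)-1=\tanh(u/2)$,
\[
c(T):=1-2\beta(T)=\E\Big[\tanh\frac{M}{2T}\Big]\in[0,1].
\]
On $[0,\infty)$ the function $\tanh$ is concave and strictly increasing, with $\tanh0=0$.
As $M>0$ almost surely,
\[
(S/T)\,c(S)\le c(T)<c(S)\qquad(0<S<T).
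\]
Thus $0<c(S)-c(T)\le1-S/T$, which gives both strict monotonicity and continuity. Now let
$q=\Prob(M>\sqrt T)$ and $r=\tanh\big(1/(2\sqrt T)\big)$. The integrand lies in $[r,1]$
when $M>\sqrt T$ and in $[0,r]$ otherwise, so
\[
qr\le c(T)\le q+r.
\]
Since $0<M<\infty$ almost surely, $q$ and $r$ both tend to $1$ as $T\to0^+$ and both tend
to $0$ as $T\to\infty$. Hence so does $c$, and $\beta=(1-c)/2$ has the stated limits.
\hfill$\square$

\end{document}
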